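# The Correctness of ALLPAD: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALLPAD is Riguzzi's system for learning ground Logic Programs with Annotated Disjunctions (LPADs) from interpretations labelled with probabilities. Its correctness theorem asserts that, under an acyclic language bias, an output of cost zero reproduces the given probabilities. We show that this is false as stated, and we give a short proof of the exact replacement. Under an acyclic bias, an output is correct if and only if it has cost zero and every atom of every example occurs in the head of an output clause whose body is true in that example. Adding this condition to the optimization phase, as linear constraints, makes the original statement true. We also give short proofs of the two theorems on mutually exclusive bodies that underlie the system, and extend them from locally stratified to all sound finite ground LPADs.

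## 1 Introduction

An LPAD [13] is a logic program in which each clause chooses one of its head atoms at random. It thereby defines a probability distribution over interpretations. The systems LLPAD [8] and ALLPAD [9, 10] try to recover a program from such a distribution. ALLPAD generates candidate clauses and then selects among them by minimizing a cost.

The main theorem of [9], Theorem 6 there, is the following.

> **Correctness claim.** If the language bias allows only acyclic programs and ALLPAD finds a solution of cost 0, then that solution gives every example its prescribed probability.

This claim cannot be proved as it stands, because it is false. It can fail for every optimal solution, even when the bias contains a correct program (Theorem 3). What is missing is that the selected clauses must be able to derive the atoms of each example. This condition is necessary, and together with cost zero it is sufficient (Theorem 4).

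The argument in [9] uses transfinite induction, the Fitting semantics and a comparison of conditional probabilities along the chain rule. The proof of Theorem 4 consists of one induction on ranks (Lemma 2) and one paragraph. We deduce the original claim for ALLPAD with additional linear constraints. We also deduce it for unmodified ALLPAD on strictly positive attribute-value distributions, with a bias that follows a fixed order of the attributes.

The other two theorems proved in [9], Theorems 4 and 5 there, are true. We prove them at full strength from a single short lemma.

Section 2 fixes notation and proves the two lemmas. Section 3 treats the two properties of LPADs. Section 4 recalls ALLPAD and Section 5 settles its correctness. Section 6 discusses earlier work and Section 7 concludes.

## 2 Preliminaries

### 2.1 LPADs

All programs are finite and ground. We fix a set $A$ of ground atoms containing all the atoms under discussion. An *interpretation* is a subset of $A$. An *LPAD* is a set of clauses

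$$(h_1:p_1)\vee\dots\vee(h_m:p_m)\leftarrow B,$$

where the $h_i$ are distinct atoms, the $p_i$ are nonnegative and sum to 1, and the body $B$ is a finite set of literals, read conjunctively. A program is *normal* if every head has one atom.

A clause is *active* in an interpretation $I$ if its body is true in $I$. Two distinct clauses *conflict* in $I$ if they share a head atom and are both active in $I$. The hypotheses of mutually exclusive bodies in [9] say that certain conflicts do not occur.

A program is *acyclic* if the atoms can be given ranks in $\mathbb N$ so that, in each clause, every head atom has greater rank than every atom occurring in the body. In [9] the atoms of a head must also have equal rank. Our positive results do not need this requirement, and our counterexamples obey it.

### 2.2 Semantics of LPADs

A *selection* $\sigma$ for an LPAD $P$ chooses a head atom $\sigma(R)$ from each clause $R$. We regard $\sigma$ as random: the choices are independent, and $R$ chooses $h$ with probability $p_R(h)$, the annotation of $h$ in $R$. The *instance* $P_\sigma$ is the normal program with clauses $\sigma(R)\leftarrow body(R)$.

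The LPAD $P$ is *sound* if every instance has a total well founded model, as defined below. We denote this model by $M_\sigma$ and put

$$S(I)=\{\sigma : M_\sigma=I\},\qquad \pi^*_P(I)=\Pr(S(I)),\qquad \pi^*_P(\phi)=\Pr(M_\sigma\models\phi).$$

Locally stratified LPADs are sound, because their instances are locally stratified and such normal programs have total well founded models [11]. We use this fact only to compare our hypotheses with those of [9].

### 2.3 Well Founded Semantics

We recall the definition from [11]. Let $N$ be a normal program and $L$ a consistent set of literals.

- $T_N(L)$ is the set of heads of the clauses whose body is contained in $L$.
- A set $U\subseteq A$ is *unfounded* with respect to $L$ if every clause with head in $U$ has a body literal whose complement is in $L$, or a positive body literal in $U$. The union of all unfounded sets is $U_N(L)$.
- $W_N(L)=T_N(L)\cup\neg U_N(L)$.

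The operator $W_N$ is monotone. Iterating it from $\emptyset$ gives its least fixed point, a consistent set of literals. For an interpretation $I$, let $\hat I=I\cup\neg(A\setminus I)$. If the least fixed point is $\hat I$, then $N$ has a *total* well founded model and we write $WFM(N)=I$. The choice of $A$ is immaterial: atoms that occur in no clause come out false and affect no other atom.

If $WFM(N)=I$, the positive part of the equation $W_N(\hat I)=\hat I$ reads

$$I=\{\text{heads of the clauses of } N \text{ active in } I\}.\tag{1}$$

**Lemma 1.** *Let $N$ and $N'$ be normal programs with total well founded models, and let $I=WFM(N)$. If $N$ and $N'$ have the same clauses active in $I$, then $WFM(N')=I$.*

*Proof.* A clause that is not active in $I$ has a body literal whose complement is in $\hat I$. It therefore adds nothing to $T(\hat I)$ and places no restriction on the sets unfounded with respect to $\hat I$. Hence $W_{N'}(\hat I)=W_N(\hat I)=\hat I$. The least fixed point of $W_{N'}$ is thus contained in $\hat I$. Being total, it equals $\hat I$. ∎

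**Lemma 2.** *If $N$ is an acyclic normal program, exactly one interpretation $I$ satisfies (1), and $WFM(N)=I$. In particular, acyclic LPADs are sound.*

*Proof.* Equation (1) determines whether $a\in I$ from the atoms of lower rank, so it has exactly one solution $I$. Let $L$ be the least fixed point of $W_N$. We show, by induction on the rank of $a$, that the literal of $\hat I$ on $a$ belongs to $L$.

If $a\in I$, some clause with head $a$ has its body in $\hat I$, hence in $L$ by induction. So $a\in T_N(L)\subseteq L$.

If $a\notin I$, every clause with head $a$ has a body literal whose complement is in $\hat I$, hence in $L$ by induction. So $\{a\}$ is unfounded and $\neg a\in L$.

Thus $\hat I\subseteq L$, and equality follows because $L$ is consistent. ∎

## 3 Properties of LPADs

The next two results are Theorems 4 and 5 of [9], with local stratification weakened to soundness. The first explains how ALLPAD annotates clauses, and the second motivates its cost function. Section 5 does not depend on them.

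**Theorem 1.** *Let $P$ be a sound LPAD containing the clause $C=(h_1:p_1)\vee\dots\vee(h_m:p_m)\leftarrow B$. Suppose that $C$ conflicts with no clause of $P$ in any interpretation of positive probability. Then $\pi^*_P(h_i\wedge B)=p_i\,\pi^*_P(B)$ for all $i$. That is, $p_i=\pi^*_P(h_i\mid B)$ whenever this conditional probability is defined.*

*Proof.* Let $\sigma$ and $\tau$ differ only on $C$. If $B$ is false in $M_\sigma$, Lemma 1 gives $M_\tau=M_\sigma$, so $B$ is false in $M_\tau$. By symmetry, the truth of $B$ in $M_\sigma$ depends only on the choices of the other clauses. It is therefore independent of $\sigma(C)$.

If $\sigma$ has positive probability and $M_\sigma\models B$, then $C$ is the only clause active in $M_\sigma$ with $h_i$ in its head. By (1), $h_i\in M_\sigma$ if and only if $\sigma(C)=h_i$. Hence

$$\pi^*_P(h_i\wedge B)=\Pr\big(\sigma(C)=h_i \text{ and } M_\sigma\models B\big)=p_i\,\pi^*_P(B).\qquad∎$$

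**Theorem 2.** *Let $P$ be a sound LPAD and $I$ an interpretation in which no two clauses of $P$ conflict. If $S(I)=\emptyset$, then $\pi^*_P(I)=0$. Otherwise all selections in $S(I)$ agree on the clauses active in $I$, and for any $\sigma\in S(I)$,*

$$\pi^*_P(I)=\prod_{R\in P \text{ active in } I}p_R(\sigma(R)).$$

*Proof.* The first case is immediate. Let $\sigma,\tau\in S(I)$ and let $R$ be active in $I$. By (1) for $P_\sigma$, we have $\sigma(R)\in I$. By (1) for $P_\tau$, we then have $\sigma(R)=\tau(R')$ for some active $R'$. There are no conflicts, so $R'=R$ and $\tau(R)=\sigma(R)$.

Conversely, by Lemma 1, every selection that agrees with $\sigma$ on the active clauses lies in $S(I)$. So $S(I)$ is exactly the event of agreeing with $\sigma$ on these clauses, and its probability is the stated product. ∎

## 4 Learning LPADs

A *learning problem* [8] consists of a language bias, which specifies the allowed programs, and a finite set $E$ of interpretations, the *examples*. Each example has a probability $\pi(I)$, and these sum to 1. As the cost function below requires, $0<\pi(I)<1$. An allowed program $Q$ is *correct* if $\pi^*_Q(I)=\pi(I)$ for all $I\in E$.

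ALLPAD [9, Section 4] builds an allowed program in five phases.

1. It collects the maximally general definite clauses (clauses with one head atom) that are true in all examples and active in at least one.
2. It collects disjunctive clauses by a beam search over bodies, starting from the empty body, with a complete search over heads for each body. A clause qualifies if it is active in some example, exactly one head atom is true in each example where it is active, and each head atom is true in some such example.
3. It annotates each head atom $h$ of a disjunctive clause with body $B$ by $\pi(h\mid B)$.
4. It selects disjunctive clauses by variables $x_C\in\{0,1\}$, trying to minimize the cost below. It imposes $x_C+x_{C'}\le1$ whenever $C$ and $C'$ conflict in some example.
5. It outputs the selected clauses, together with the definite clauses that conflict with no selected clause in any example.

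By phases 1 and 2, every output $Q$ has the following property.

> **(H)** If $R\in Q$ is active in an example $I$, then exactly one head atom of $R$ belongs to $I$.

Call this atom $h(R,I)$, and put

$$w(I)=\prod_{R\in Q \text{ active in } I}p_R(h(R,I)).$$

Definite clauses contribute the factor 1. The *cost* is half the maximum plus half the mean, over $I\in E$, of the errors $\left|\log w(I)/\log\pi(I)-1\right|$. (In [9] it is written linearly, using slack variables.) Thus

$$\text{the cost is } 0\iff w(I)=\pi(I)\ \text{ for all } I\in E.\tag{2}$$

## 5 Correctness

A problem with two examples already refutes the correctness claim.

*Example 1.* Let the examples be $\{a,c\}$ and $\{b,d\}$, each with probability $1/2$. The bias allows heads contained in $\{a,b\}$ with empty body, and heads contained in $\{c,d\}$ with body contained in $\{a,b\}$. All allowed programs are acyclic.

Phase 1 finds $c\leftarrow a$ and $d\leftarrow b$. Phases 2 and 3 find

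$$C_1=(a:\tfrac12)\vee(b:\tfrac12),\qquad C_2=(c:\tfrac12)\vee(d:\tfrac12).$$

Selecting either clause alone gives $w=1/2$ on both examples, hence cost 0. Selecting $C_1$ yields a correct program. Selecting $C_2$ yields the output $\{C_2\}$, whose instances have the models $\{c\}$ and $\{d\}$. This output gives both examples probability 0.

In this example a good rule for breaking ties would avoid the error. In general no such rule exists.

**Theorem 3.** *There is a learning problem such that the bias allows only acyclic programs, one of which is correct, and the minimum cost in phase 4 is 0, but every possible output of ALLPAD gives every example probability 0.*

*Proof.* Give $a,b$ rank 0 and $c,d,e$ rank 1. Allow all clauses whose head atoms have a common rank and whose body literals have smaller rank. Take the examples

$$\pi(\{a,c\})=\tfrac16,\qquad\pi(\{b,d\})=\tfrac13,\qquad\pi(\{a,b,e\})=\tfrac12 .$$

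Consider the allowed program

$$(a:\tfrac12)\vee(b:\tfrac12).\qquad(a:\tfrac13)\vee(b:\tfrac23).$$

$$c\leftarrow a,\neg b.\qquad d\leftarrow b,\neg a.\qquad e\leftarrow a,b.$$

Its first two clauses both choose $a$ with probability $1/6$, both choose $b$ with probability $1/3$, and disagree with probability $1/2$. So it is correct.

From the empty body, phases 2 and 3 produce the clause $(c:\frac16)\vee(d:\frac13)\vee(e:\frac12)$. By (2), selecting it alone has cost 0.

Up to annotations, the only allowed clauses with $a$ or $b$ in the head are $a$, $b$ and $a\vee b$, with empty bodies. Each violates (H), so none occurs in an output. By (1), no model of an instance of an output contains $a$ or $b$. But every example contains one of them. ∎

The argument in [9] fails where it infers that an interpretation generated by $Q$ must be an example. The reason given is that $w$ sums to 1 over the examples and also over the generated interpretations. This would suffice if the examples were known to be generated, but that is the statement being proved. For the output $\{C_2\}$ of Example 1, both sums are 1 and the two families are disjoint.

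**Definition 1.** An LPAD $Q$ *supports* an interpretation $I$ if every atom of $I$ occurs in the head of a clause of $Q$ that is active in $I$.

Support is checked by inspecting the clauses. It involves neither probabilities nor the computation of models.

**Theorem 4 (Correctness of ALLPAD, corrected).** *Suppose the bias allows only acyclic programs, and let $Q$ be an output of ALLPAD, of any cost. For every example $I$,*

$$\pi^*_Q(I)=\begin{cases}w(I)&\text{if } Q \text{ supports } I,\\ 0&\text{otherwise.}\end{cases}$$

*Consequently, $Q$ is correct if and only if it has cost 0 and supports every example.*

*Proof.* By Lemma 2, $M_\sigma=I$ if and only if

$$\{\sigma(R): R\in Q\text{ active in } I\}=I.$$

By (H), the left side is contained in $I$ exactly when $\sigma(R)=h(R,I)$ for every active $R$. This event has probability $w(I)$. On this event, again by (H), the left side consists of all atoms of $I$ that occur in the head of an active clause. It therefore equals $I$ exactly when $Q$ supports $I$. This proves the formula. The last assertion follows from (2) and $\pi(I)>0$. ∎

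The proof uses only acyclicity and (H). It does not depend on the search strategy, on how the annotations were computed, or on the absence of conflicts.

Support can be enforced in phase 4. Introduce a variable $y_D\in\{0,1\}$ for each definite clause $D$ from phase 1, and add the constraints

$$x_C+y_D\le1\qquad\text{whenever } C \text{ and } D \text{ conflict in some example},\tag{3}$$

$$\sum_C x_C+\sum_D y_D\ge1\qquad\text{for all } I\in E \text{ and } a\in I.\tag{4}$$

The sums in (4) range over the candidate clauses that are active in $I$ and have $a$ in the head. The cost and the other phases are unchanged.

**Corollary 1.** *Suppose the bias allows only acyclic programs. If (3) and (4) are added to phase 4, every solution of cost 0 yields a correct program. The new constraints exclude no correct output of the original system.*

*Proof.* By (3), a definite clause with $y_D=1$ survives phase 5. So (4) implies that the output supports every example, and Theorem 4 applies. Conversely, given a correct output, set $y_D=1$ exactly for its definite clauses. Then (3) holds by phase 5, and (4) holds by Theorem 4. ∎

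The enlarged system may be infeasible, as it is for the problem of Theorem 3.

In one familiar setting no modification is needed: that of a strictly positive distribution on finitely many ordered attributes.

**Corollary 2.** *Let the atoms be partitioned into finite blocks $X_1,\dots,X_n$, each of size at least 2. Let the examples be all the sets with exactly one atom from each block. Suppose that each allowed clause has its head within one block and its body over earlier blocks. Then every output of unmodified ALLPAD with cost 0 is correct.*

*Proof.* Suppose an output clause with head in $X_j$ is active in an example $I$. It stays active if we change the atom that $I$ takes from $X_j$, so by (H) its head is all of $X_j$. It is therefore disjunctive, and by phase 4 it is the only output clause for $X_j$ active in $I$.

Draw a random example by choosing atoms from $X_1,\dots,X_n$ in turn. For $X_j$, use the annotations of the clause made active by the earlier choices, or the uniform distribution if there is no such clause. The example $I$ is drawn with probability $q(I)\le w(I)=\pi(I)$, and the inequality is strict if some block has no clause active in $I$. Both $q$ and $\pi$ sum to 1 over $E$, so no inequality is strict. Hence every example is supported, and Theorem 4 applies. ∎

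## 6 Related Works

LPADs are due to Vennekens, Verbaeten and Bruynooghe [13]. The learning problem and the formulas of Theorems 1 and 2 are due to Riguzzi [8], who gave detailed proofs for locally stratified programs in [9]. Our statements about the correctness claim concern the 2006 text [9]. We have not compared it with the full text of the journal article [10], and we know of no earlier counterexample or correction.

Two ideas used here come from [9]. The fixed point argument of Lemma 1 is that of Lemma 10 there, which becomes short once both programs are read over the same atoms. Selecting the true head atom of each active clause and then appealing to acyclicity is also how the correctness argument of [9] begins and ends.

The saving in Theorem 1 comes from treating the case where the body is *false*, in which the whole model is unchanged. Lemma 8 of [9] treats the case where it is true, and must follow dependency sets through the stages of the well founded construction. The saving in Theorem 2 comes from comparing instances of the same LPAD. They are all total by hypothesis, so the transfinite induction that [9] uses for deleting clauses is unnecessary.

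The logic programming facts we use are classical, and their proofs are included for completeness. Equation (1) defines the supported models of Apt, Blair and Walker [2], which correspond to Clark's completion [5]. Lemma 2 belongs to the theory of acyclic programs of Apt and Bezem [1]; see Fages [6] for a related result on stable models. Lemma 1 also follows from the fact that a total well founded model is the unique stable model [11]. The idea that a clause makes its choice independently, once its body holds, is built into CP-logic [12]. Constraint (4) is a linear form of the support condition, in the spirit of the integer programming encodings of Bell, Nerode, Ng and Subrahmanian [3].

Later structure learners, such as those of Meert, Struyf and Blockeel [7] and of Bellodi and Riguzzi [4], score programs by likelihood. Our counterexamples do not concern them.

## 7 Conclusion and Future Works

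Cost zero does not imply that an output of ALLPAD is correct. Under an acyclic bias, the exact additional requirement is support of the examples, and linear constraints can impose it. The two theorems on mutually exclusive bodies hold for all sound finite ground LPADs.

Two questions remain. One is how constraints (3) and (4) affect running time and accuracy in practice. The other is which constraints best replace them for cyclic programs, where atoms may support one another without being derivable.
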